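# A Short Proof of Non-Identification in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke, Montiel Olea and Nesbit (2024) show that the Latent Dirichlet Allocation likelihood does not identify the topics and the documents' topic shares, even up to relabeling. We give a few-line proof that applies whenever there are at least two topics and one of them gives positive probability to every term. This covers both their theorem and its generic form. The proof moves one topic along a line, a perturbation known from matrix factorization, and checks it using only the fact that a mixture of mixtures is a mixture. We also prove their formula for the range of posterior means directly, under their assumptions. Finally, we show that their large-sample approximation to this range can fail when a term has probability zero.

## 1 Introduction

This paper concerns identification in the Latent Dirichlet Allocation (LDA) model of Blei, Ng and Jordan (2003). Each of $D$ documents draws its words from a mixture of $K$ topics, and each topic is a distribution over $V$ terms. The topics form the columns of a matrix $B$, and the mixture weights form the columns of a matrix $\Theta$.

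The main theorem of Ke, Montiel Olea and Nesbit (2024, henceforth KMN), their Theorem 1, says that $(B,\Theta)$ is not identified up to topic permutations when $1<K\le\min\{V,D\}$. Their proof gives more: identification fails at every point where $B$ has positive entries and linearly independent columns.

Our main result (Theorem 1) reaches this conclusion whenever $K\ge2$ and one column of $B$ is positive. The argument is to push that topic slightly away from a different topic. The old topic then lies between two of the new ones, so every document is still a mixture of the topics. There are infinitely many such pushes and only finitely many permutations.

RELATION TO EARLIER PROOFS: KMN argue by contradiction. They show that uniqueness among stochastic factorizations would imply uniqueness, up to scaling and permutation, among all nonnegative factorizations. They then invoke a necessary condition for the latter, Theorem 3 of Laurberg et al. (2008).

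The shortest proof we know of that condition is the closing remark of Section 2 in Gillis (2012); see also Huang, Sidiropoulos and Swami (2014, Theorem 3). Gillis builds an elementary matrix from a minimal ratio of entries, inverts it, checks that both new factors are nonnegative, and compares zero patterns. For use in LDA, both factors must then be renormalized. Adams (2016) gives a normalized form of the transformation. So does van Waaij (2022, Theorem 3), whose result for the genetic admixture model is the closest to ours. He assumes affinely independent components, one of them interior, and verifies the constraints through an explicit matrix and its inverse.

Up to normalization, our perturbation is the one these authors use, and we claim no novelty for it. The geometry is also borrowed. Donoho and Stodden (2004) describe factorizations by nested cones, Gillis (2012, Section 4.1) enlarges convex hulls one vertex at a time, and KMN's Figures 1 and 2 draw the case $K=2$. Our contribution is a simpler verification. Applied to a single pair of topics, the two-topic picture is already a complete proof for every $K$. It needs no matrix inverse, rescaling, rank condition or outside theorem, and the new weights never have to be computed.

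Two complements address KMN's remaining theorems. Theorem 2 is their formula for the range of posterior means, which they deduce from Giacomini and Kitagawa (2021) and we prove directly. Proposition 1 is a counterexample, on the boundary of the parameter space, to their Theorem 3 as stated. The proof of Theorem 1 uses neither.

Section 2 fixes notation, and Section 3 states and explains the main result. Section 4 turns to posterior means, Section 5 gives a numerical example, and Section 6 closes. All proofs are in the Appendix.

## 2 Statistical Model

A *mixture* of vectors is a convex combination of them. Let $\Gamma_K$ be the set of pairs $(B,\Theta)$ in which $B=(\beta_1,\dots,\beta_K)$ is $V\times K$, $\Theta=(\theta_1,\dots,\theta_D)$ is $K\times D$, and every column is a probability vector.

Words are drawn independently, and those in document $d$ have distribution

$$B\theta_d=\sum_{k=1}^K\theta_{k,d}\,\beta_k .$$

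If term $v$ occurs $n_{v,d}$ times in document $d$, the corpus $C$ has likelihood

$$L(P)=\prod_{d=1}^D\prod_{v=1}^V P_{v,d}^{\,n_{v,d}},\qquad P=B\Theta. \tag{1}$$

As in KMN, $\Theta$ is a parameter and is not integrated out.

## 3 Identification

Two points of $\Gamma_K$ are *observationally equivalent* if they give the corpus the same distribution. By (1), points with the same product $B\Theta$ are equivalent. A *topic permutation* reorders the columns of $B$ and the rows of $\Theta$ in the same way.

**Theorem 1.** *Let $K\ge2$, and let $V$ and $D$ be arbitrary. Suppose that $(B,\Theta)\in\Gamma_K$ and that some column of $B$ has only positive entries. Then infinitely many $(B',\Theta')\in\Gamma_K$ satisfy $B'\Theta'=B\Theta$. In particular, $(B,\Theta)$ is observationally equivalent to a point that is not one of its topic permutations.*

*Proof.* Given in Appendix A.1. ∎

Points satisfying the hypothesis always exist, since $\beta_1$ can be uniform. Hence Theorem 1 of KMN follows. So does their generic statement, because every $B$ with positive entries is covered, whatever its rank and whatever $\Theta$ is. Under Dirichlet priors, the hypothesis holds with probability one.

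Figure 1 shows the idea. Asking for a $\Theta'$ with $B'\Theta'=P$ is the same as asking that each column of $P$ be a mixture of the new topics. It is therefore enough that each *old topic* be a mixture of the new ones. Only one topic moves, so there is only one thing to check.

```
   β₂                      β₁          γ
   ●───────────────────────●╌╌╌╌╌╌╌╌╌╌╌○
```

*Figure 1: Since $\beta_1$ is interior to the simplex, the segment from $\beta_2$ to $\beta_1$ can be prolonged to a new topic $\gamma$. The old topic $\beta_1$ is a mixture of $\gamma$ and $\beta_2$.*

## 4 Prior-Robust Bayesian Analysis

### 4.1 Range of Posterior Means

Let $S=\{B\Theta:(B,\Theta)\in\Gamma_K\}$, and fix a Borel probability $\pi_P$ on $S$. Let $\Pi(\pi_P)$ be the class of priors on $\Gamma_K$ under which $B\Theta$ has law $\pi_P$. Fix a corpus with $Z=\int L\,d\pi_P>0$, as is needed for a posterior to exist. The posterior of $P$ is then $\mu(dP)=L(P)\pi_P(dP)/Z$.

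For a Borel function $\lambda:\Gamma_K\to\mathbb R$, put

$$\underline\lambda(P)=\inf_{B\Theta=P}\lambda(B,\Theta),\qquad \overline\lambda(P)=\sup_{B\Theta=P}\lambda(B,\Theta),$$

where $(B,\Theta)$ ranges over $\Gamma_K$.

**Theorem 2** (Giacomini and Kitagawa; KMN). *Suppose that $\underline\lambda$ and $\overline\lambda$ are $\mu$-integrable and that both extrema are attained for $\mu$-almost every $P$. Then*

$$\big\{E_\pi[\lambda\mid C]:\pi\in\Pi(\pi_P)\big\}=\Big[\int\underline\lambda\,d\mu,\ \int\overline\lambda\,d\mu\Big].$$

*Proof.* Given in Appendix A.2. ∎

KMN assume integrability, and that the values of $\lambda$ over the factorizations of each $P$ form a closed set. These assumptions imply ours. The lowest posterior mean comes from the prior that draws $P$ from $\pi_P$ and then picks a factorization minimizing $\lambda$. The only technical point is to make that choice measurably.

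Combining Theorem 2 with the perturbation in Figure 1 shows that the prior matters for KMN's leading functional, the Herfindahl index $H_d=\sum_k\theta_{k,d}^2$.

**Corollary 1.** *Let $K\ge2$, and let $\pi_P$ be induced by independent Dirichlet priors on the columns of $B$ and $\Theta$. For every corpus and every document $d$, the range of posterior means of $H_d$ over $\Pi(\pi_P)$ has positive length.*

*Proof.* Given in Appendix A.3. ∎

### 4.2 A Limit to the Large-Sample Approximation

Theorem 3 of KMN takes a continuous $\lambda$, a true value $P_0\in S$, and a consistent posterior. It asserts that, as the documents grow longer, the endpoints in Theorem 2 differ from $\underline\lambda(\hat P)$ and $\overline\lambda(\hat P)$ by amounts that vanish in probability. Here $\hat P$ maximizes (1) over $S$. We do not reprove this statement, because it needs a further hypothesis.

**Proposition 1.** *Let $V=3$, $K=D=2$ and $\lambda=H_1$. Let the columns of $P$ be independent and uniform on the simplex under $\pi_P$. Suppose that each document has $N$ words and that $P_0$ has columns $(\frac12,\frac12,0)$ and $(\frac14,\frac34,0)$. Then, almost surely, the posterior is consistent and $\underline\lambda(\hat P)\to\frac12$, but*

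$$\int\underline\lambda\,d\mu\ \ge\ \frac12+\frac1{64}\qquad\text{for every }N.$$

*Proof.* Given in Appendix A.4. ∎

Here $P_0$ has rank $K$, and the example relies on its zero row. We make no claim about strictly positive $P_0$.

## 5 Illustrative Example

Take $V=K=D=3$ and $\Theta=I$, with topics

$$\beta_1=(\tfrac12,\tfrac14,\tfrac14),\qquad \beta_2=(0,\tfrac12,\tfrac12),\qquad \beta_3=(0,0,1).$$

Only the first topic is positive. The line from $\beta_2$ through $\beta_1$ stays in the simplex as far as $\gamma=(1,0,0)$, and $\beta_1$ is the midpoint of $\gamma$ and $\beta_2$. Accordingly,

$$\begin{pmatrix}\frac12&0&0\\ \frac14&\frac12&0\\ \frac14&\frac12&1\end{pmatrix}I=\begin{pmatrix}1&0&0\\0&\frac12&0\\0&\frac12&1\end{pmatrix}\begin{pmatrix}\frac12&0&0\\ \frac12&1&0\\0&0&1\end{pmatrix}.$$

The first document has Herfindahl index $1$ on the left and $\frac12$ on the right, yet no corpus can distinguish the two sides.

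## 6 Conclusion

With at least two topics, a single topic of full support is enough to make the LDA parameters unidentified beyond relabeling. The proof requires only prolonging a segment. The same segment shows that, once a Dirichlet-induced prior on $P$ is fixed, the remaining freedom in the prior affects the posterior mean of the Herfindahl index for every corpus.

## References

**Adams, Christopher P.** 2016. "Stochastic Matrix Factorization." arXiv:1609.05772.

**Blei, David M., Andrew Y. Ng, and Michael I. Jordan.** 2003. "Latent Dirichlet Allocation." *Journal of Machine Learning Research*, 3: 993–1022.

**Donoho, David, and Victoria Stodden.** 2004. "When Does Non-Negative Matrix Factorization Give a Correct Decomposition into Parts?" *Advances in Neural Information Processing Systems 16*, 1141–1148.

**Giacomini, Raffaella, and Toru Kitagawa.** 2021. "Robust Bayesian Inference for Set-Identified Models." *Econometrica*, 89(4): 1519–1556.

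**Gillis, Nicolas.** 2012. "Sparse and Unique Nonnegative Matrix Factorization Through Data Preprocessing." *Journal of Machine Learning Research*, 13: 3349–3386.

**Huang, Kejun, Nicholas D. Sidiropoulos, and Ananthram Swami.** 2014. "Non-Negative Matrix Factorization Revisited: Uniqueness and Algorithm for Symmetric Decomposition." *IEEE Transactions on Signal Processing*, 62(1): 211–224.

**Ke, Shikun, José Luis Montiel Olea, and James Nesbit.** 2024. "Robust Machine Learning Algorithms for Text Analysis." *Quantitative Economics*, 15(4): 939–970.

**Kechris, Alexander S.** 1995. *Classical Descriptive Set Theory.* Springer.

**Laurberg, Hans, Mads Græsbøll Christensen, Mark D. Plumbley, Lars Kai Hansen, and Søren Holdt Jensen.** 2008. "Theorems on Positive Data: On the Uniqueness of NMF." *Computational Intelligence and Neuroscience*, 2008: 764206.

**van Waaij, Jan.** 2022. "Necessary and Sufficient Conditions for Identifiability in the Admixture Model." arXiv:2202.05540.

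## A Appendix

### A.1 Proof of Theorem 1

If all topics coincide, then $B\Theta'=B\Theta$ for each of the infinitely many choices of $\Theta'$.

Otherwise, label the topics so that $\beta_1$ is positive and $\beta_2\ne\beta_1$. For every small $t>0$,

$$\gamma=\beta_1+t(\beta_1-\beta_2) \tag{2}$$

is a probability vector, and $\beta_1$ lies between $\gamma$ and $\beta_2$. Each column of $B\Theta$ is a mixture of $\beta_1,\dots,\beta_K$, hence also a mixture of $\gamma,\beta_2,\dots,\beta_K$. That is, $B\Theta=B'\Theta'$ for some $(B',\Theta')\in\Gamma_K$ with $B'=(\gamma,\beta_2,\dots,\beta_K)$. Different values of $t$ give different matrices $B'$.

In both cases there are infinitely many solutions, and at most $K!$ of them are topic permutations of $(B,\Theta)$. ∎

### A.2 Proof of Theorem 2

Write $x=(B,\Theta)$ and $g(x)=B\Theta$. Choose a Borel set $S_0\subseteq S$ with $\mu(S_0)=1$ on which both extrema are attained and are Borel functions of $P$.

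STEP 1 (bounds). For $\pi\in\Pi(\pi_P)$, the posterior is $L(g(x))\pi(dx)/Z$, and $g$ has law $\mu$ under it. Integrating $\underline\lambda\circ g\le\lambda\le\overline\lambda\circ g$ shows that the posterior mean exists and lies in the stated interval.

The class $\Pi(\pi_P)$ is convex, and the posterior mean is affine on it because $Z$ does not depend on $\pi$. It thus suffices to attain both endpoints. Replacing $\lambda$ by $-\lambda$ reduces this to the lower one.

STEP 2 (selection). Let $M$ consist of all $x$ with $g(x)\notin S_0$, together with all $x\in g^{-1}(S_0)$ satisfying $\lambda(x)=\underline\lambda(g(x))$. This set is Borel, and $g(M)=S$. We construct a map $s:S\to M$ with $g(s(P))=P$ that is measurable for the completion of $\pi_P$.

The construction is the classical one of Jankov and von Neumann. It uses two textbook facts about a Euclidean space (Kechris, 1995, Theorems 13.7 and 21.10):

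- (a) Every nonempty Borel set is a continuous image of $\mathbb N^{\mathbb N}$.
- (b) Every continuous image of a closed subset of $\mathbb N^{\mathbb N}$ is measurable for the completion of any Borel probability.

By (a), take a continuous surjection $h:\mathbb N^{\mathbb N}\to M$, and put $f=g\circ h$. Each $f^{-1}(P)$ is nonempty and closed, so it has a lexicographically least element $a(P)$. For a finite string $u$, let $[u]$ be the set of sequences beginning with $u$. Then

$$\{P:a(P)\in[u]\}=f([u])\setminus\bigcup_{u'}f([u']),$$

where $u'$ runs over the strings of the same length that precede $u$. This set is measurable by (b). The sets $[u]$ generate the Borel sets of $\mathbb N^{\mathbb N}$, so $s=h\circ a$ is as required.

STEP 3 (attainment). Let $\pi$ be the law of $s(P)$ when $P\sim\pi_P$. Then $\pi\in\Pi(\pi_P)$, and its posterior is concentrated on $M\cap g^{-1}(S_0)$. On that set $\lambda=\underline\lambda\circ g$, so $E_\pi[\lambda\mid C]=\int\underline\lambda\,d\mu$. ∎

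### A.3 Proof of Corollary 1

Under the Dirichlet prior, all entries of $B$ and $\Theta$ are positive almost surely. Hence $Z>0$ for every corpus. The function $\lambda=H_d$ is continuous on the compact set $\Gamma_K$, so both extrema are attained and bounded. They are Borel because $\{\underline\lambda\le c\}=g(\{\lambda\le c\})$ and $\{\overline\lambda\ge c\}=g(\{\lambda\ge c\})$ are compact. Thus Theorem 2 applies.

At a point with positive entries, take $\gamma$ from (2) and put $\varepsilon=t/(1+t)$. Then $\beta_1=(1-\varepsilon)\gamma+\varepsilon\beta_2$. The product $B\Theta$ is therefore unchanged if $\gamma$ replaces $\beta_1$ and the first two weights of each document $j$ become

$$(1-\varepsilon)\theta_{1,j}\qquad\text{and}\qquad\theta_{2,j}+\varepsilon\theta_{1,j}.$$

The resulting $H_d$ is a quadratic in $\varepsilon$ with leading coefficient $2\theta_{1,d}^2>0$, so it is not constant on any interval. Hence $\underline\lambda<\overline\lambda$ almost surely under $\pi_P$, and therefore under $\mu$. Integrating gives the claim. ∎

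### A.4 Proof of Proposition 1

Every $3\times2$ column stochastic matrix factors as $P=PI$, so $\hat P$ is the matrix of sample frequencies. It converges almost surely to $P_0$. The posterior columns are independent Dirichlet vectors whose means converge to the columns of $P_0$ and whose variances vanish. Thus the posterior is consistent.

Almost surely, the third term never occurs. Using the topics $(1,0,0)$ and $(0,1,0)$, and the bound $H_1\ge\frac12$, we get

$$\tfrac12\le\underline\lambda(\hat P)\le\hat P_{1,1}^2+\hat P_{2,1}^2\longrightarrow\tfrac12 .$$

Under the posterior, $X=P_{3,1}$ and $Y=P_{3,2}$ are independent with common distribution function $F(z)=1-(1-z)^{N+2}$. Since $F$ is concave on $[0,1]$ and $F(0)=0$,

$$\mu(X\le Y/4)=E[F(Y/4)]\ge\tfrac14E[F(Y)]=\tfrac18 .$$

Suppose that $X\le Y/4$ and $Y>0$, and take any factorization of $P$. Choose a topic giving the larger probability, $b$, to the third term, and let $w$ be its weight in document 1. Then $X\ge wb\ge wY$, so $w\le\frac14$ and $H_1=w^2+(1-w)^2\ge\frac58$.

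Thus $\underline\lambda\ge\frac58$ with posterior probability at least $\frac18$, and $\underline\lambda\ge\frac12$ everywhere. It follows that $\int\underline\lambda\,d\mu\ge\frac12+\frac1{64}$. ∎
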